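\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\ROU}{\textsc{rou}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The central limit theorem for a critically loaded\\ loss system with general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We prove a central limit theorem for the number of lost customers in the GI/GI/$n$/0 system in the Halfin-Whitt regime, for positive interarrival and service times with finite variances, the former being non-constant. The asymptotic variance, divided by $n$, converges to that of the idle process of a reflected Gaussian process. We bound this limit from both sides in terms of the two variances and the slope of the limiting loss rate. For Poisson arrivals the bounds are explicit.
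\end{abstract}

\section{Introduction}

Reflected Ornstein-Uhlenbeck (\ROU) processes owe much of their role in operations research to loss systems. If a system with $n$ servers, no waiting room and exponential service times is critically loaded, then the scaled number of free servers converges to an \ROU\ process, and the scaled number of lost customers to the associated idle process; see Borovkov \cite{Bor} and Srikant and Whitt \cite{SW}. Mandjes and Spreij \cite{MS}, complementing \cite{HMS}, established a central limit theorem for this idle process, with an explicit variance. Such a variance determines how long a loss system must be observed, or simulated, to estimate its blocking probability.

In applications service times are seldom exponential. For the general case, Srikant and Whitt proposed heuristic approximations, according to which the asymptotic variance of the number of losses is proportional to $n$ and, roughly, to the sum of the squared coefficients of variation of interarrival and service times. A related question concerns the departure process, whose variance tends to drop at critical load. This {\sc bravo} effect was discovered in \cite{NW}, and was established for single-server queues in \cite{AMNW} and for Markovian many-server queues in \cite{DLN}. To our knowledge, neither question has been settled for loss systems with general service times. Diffusion limits are available for mixtures of an exponential law and an atom at zero \cite{W05}. For general laws there are fluid limits \cite{CH,WC}, and diffusion limits for the model with an infinite waiting room \cite{Reed}. The present paper addresses both questions under second moment assumptions.

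\vb
Throughout, the $n$th system has $n$ servers, and an arrival who finds all of them busy is lost. Customer $i$ arrives at $t_i=(\xi_1+\dots+\xi_i)/\lambda_n$ and, if admitted, is present during $[t_i,t_i+S_i)$. The sequences $(\xi_i)$ and $(S_i)$ are independent and consist of i.i.d.\ copies of strictly positive random variables $\xi$ and $S$, whose laws do not depend on $n$. Our standing assumptions are
\begin{equation}\label{eq:ass}
\begin{gathered}
\ee\xi=\ee S=1,\qquad c_a^2:=\Var\xi\in(0,\infty),\qquad c_s^2:=\Var S<\infty,\\
(n-\lambda_n)/\sqrt n\to\beta\in\rr .
\end{gathered}
\end{equation}
The laws may have atoms or be lattice. The initial state is deterministic. We write $A^n_t$ and $L^n_t$ for the numbers of arrivals and losses in $(0,t]$, and $c^2:=c_a^2+c_s^2$.

We show that there is a constant $\tau^2\in(0,\infty)$ such that, for all initial states,
\begin{equation}\label{eq:var}
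\lim_{n\to\infty}\limsup_{t\to\infty}\Big|\frac{\Var L^n_t}{nt}-\tau^2\Big|=0 .
\end{equation}
It is the asymptotic variance of the idle process $L$ of a reflected Gaussian process. If the system starts near its fluid equilibrium, then $(L^n_t-\ee L^n_t)/\sqrt{nt}$ converges to $N(0,\tau^2)$ as $n$ and $t$ tend to infinity in any manner. For other initial states this holds if $t$ grows fast enough.

We have no closed form for $\tau^2$, but we do locate it. The long-run loss rate, divided by $\sqrt n$, has a differentiable limit $q(\beta)$. With $p=-q'(\beta)$, we prove that
\begin{equation}\label{eq:bounds}
c^2p^2\le\tau^2\le c^2p^2+\tfrac12\big(\max\{c_a^2,1\}+c_s^2\big)\,p(1-p).
\end{equation}
For Poisson arrivals $p$ is explicit. At $\beta=0$ one then finds $0.405\le\tau^2/c^2\le0.521$ for every service time law with finite variance. When $c_a\geq1$, the bounds also determine the size of the {\sc bravo} effect up to a factor two.

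\vb
In Section~\ref{sec:prev} we recall the result for \ROU\ processes and indicate why its proof does not carry over. The central limit theorems are derived in Section~\ref{sec:clt}. Section~\ref{sec:bounds} contains the proof of \eqref{eq:bounds} and its consequences.

\section{A previous result}\label{sec:prev}

The process studied in \cite{MS} solves
\[
\dd Y_t=(\alpha-\gamma Y_t)\,\dd t+\sigma\,\dd W_t+\dd L_t,
\]
where $W$ is a standard Brownian motion and $L$ is the smallest nondecreasing process that keeps $Y$ nonnegative. Let $p_Y$ be the invariant density of $Y$, and $\bar F_Y$ its tail. Put $q=\sigma^2p_Y(0)/2$ and $h'(x)=p_Y(0)\bar F_Y(x)/p_Y(x)$. Following the martingale method of Zhang and Glynn \cite{ZG}, It\^o's formula gives
\[
L_t-qt=h(Y_t)-h(Y_0)-\sigma\int_0^th'(Y_s)\,\dd W_s .
\]
The boundary terms are negligible, so that by the ergodic theorem $(L_t-qt)/\sqrt t$ is asymptotically normal with variance
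\begin{equation}\label{eq:ms}
\sigma^2\int_0^\infty h'(x)^2p_Y(x)\,\dd x .
\end{equation}

With general service times three difficulties arise. First, the state consists of all residual service times, and there is no ordinary differential equation for $h$. Second, an ergodic theorem would have to hold uniformly in $n$. Third, one cannot expect the analogue of $h$ to be bounded in $L^2$: already in the stationary M/G/$\infty$ queue, the remaining work has a finite variance only if $\ee S^3<\infty$.

We keep the martingale, and let the expected future loss play the role of $-h$. Since admitting everybody is an optimal admission policy, this function turns out to be Lipschitz, uniformly in $n$ and in the horizon. As a result, the increment of the martingale over a long block of time is essentially a function of the input during that block. No ergodic property of the loss system is needed.

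\section{The central limit theorems}\label{sec:clt}

Let $G$ be the law of $S$. Put $\bar G(x)=\pp(S>x)$ for $x\ge0$ and $\bar G(x)=0$ for $x<0$, as well as $G_e(t)=\int_0^t\bar G(x)\,\dd x$ and $\bar G_e=1-G_e$. For integers $j\geq0$ let
\[
g_j:=\sum_{k\ge j}\bar G(k)=\ee(\lceil S\rceil-j)^+\le2 .
\]
This sequence is nonincreasing and summable, so $jg_j\to0$. We write $\|\cdot\|$ for the norm of $L^2(\pp)$, and for a function $f$ on (a subinterval of) $[0,\infty)$,
\[
|f|_*:=\sum_{j\ge0}\ \sup_{j\le x<j+1}|f(x)| .
\]
Constants $C$ depend only on the laws of $\xi$ and $S$ and on an upper bound for $|\beta|$. Estimates are meant for large $n$, and we abbreviate $\lambda=\lambda_n$.

\subsection{The limit process}

A customer lost at time $u$ would still have been present at time $t$ with probability $\bar G(t-u)$. The appropriate reflection therefore has a memory. This is the Volterra-Skorokhod problem, which Wang and Chakraborty \cite{WC} used to obtain fluid limits. We need a dual formula for its regulator. For a finite measure $\nu\geq0$ on $[0,b]$, set
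\[
P_\nu(u):=\int\bar G(t-u)\,\nu(\dd t)=\ee\,\nu[u,u+S),\qquad u\in\rr .
\]
Let $\cN_b$ be the convex set of those $\nu$ for which $P_\nu\le1$, and for bounded measurable $z$ define
\[
\Psi_b(z):=\sup_{\nu\in\cN_b}\int z\,\dd\nu .
\]
Choose $\delta>0$ with $\bar G(\delta)>0$. Every $\nu\in\cN_b$ satisfies $\nu[u,u+\delta]\le1/\bar G(\delta)$, and so gives mass at most $C$ to unit intervals. Hence $\Psi_b$ is monotone, and
\begin{equation}\label{eq:lip}
|\Psi_b(z)-\Psi_b(z')|\le C\,|z-z'|_* .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\mu\ge0$ be a finite measure on $[0,b]$ and $y(t)=\int\bar G(t-u)\,\mu(\dd u)$. If $y\ge z$ on $[0,b]$, with equality on the support of $\mu$, then $\mu[0,b]=\Psi_b(z)$.
\end{lemma}

\begin{proof}
For $\nu\in\cN_b$ we have $\int z\,\dd\nu\le\int y\,\dd\nu=\int P_\nu\,\dd\mu\le\mu[0,b]$. Conversely, let $s_1$ be the last point of the support of $\mu$, and $s_{i+1}$ its last point in $[0,s_i-S_i]$, stopping when there is none. The intervals $(s_i-S_i,s_i]$ are disjoint and cover the support. Put $\nu=\ee\sum_i\delta_{s_i}$. As $S_i$ is independent of $s_i$, the number $P_\nu(u)$ is the probability that one of these intervals contains $u$, so $\nu\in\cN_b$. In the same way,
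$\int z\,\dd\nu=\int y\,\dd\nu=\ee\sum_i\mu(s_i-S_i,s_i]=\mu[0,b]$.
\end{proof}

Let $\cH$ be the Hilbert space of functions $f(u,x)$, of an arrival time $u>0$ and a service time $x$, with norm
\[
\|f\|_\cH^2=\int_0^\infty\big(c_a^2\,(\ee f(u,S))^2+\Var f(u,S)\big)\,\dd u .
\]
Let $\mathcal W$ be an isonormal Gaussian process on $\cH$, and for $s,t\ge0$ put
\[
B_t:=\mathcal W(\one_{\{u\le t\}}),\qquad
Z^s_t:=\mathcal W(\one_{\{s<u\le s+t<u+x\}})-\beta G_e(t),\qquad Z:=Z^0 .
\]
Then $B$ is a Brownian motion with variance parameter $c_a^2$, and each $Z^s$ has the law of $Z$. Since $\Var(Z_t-Z_{t'})\le C|t-t'|$, we can take these processes continuous. The {\it idle process} $L$ is the continuous solution, vanishing for $t\le0$, of
\[
L_t=\sup_{0\le s\le t}\Big(Z_s+\int L_{s-x}\,G(\dd x)\Big).
\]
It exists and is unique, as the right hand side is a contraction, with constant $\ee e^{-S}$, for each norm $\sup_{t\le b}e^{-t}|L_t|$. The reflected process
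\[
Y_t:=\int_0^t\bar G(t-u)\,\dd L_u-Z_t=L_t-\int L_{t-x}\,G(\dd x)-Z_t
\]
is nonnegative and vanishes on the support of $\dd L$. By Lemma~\ref{lem:dual}, $L_t=\Psi_t(Z)$.

To see the connection with Section~\ref{sec:prev}, let $S$ be exponential and add to $Z_t$ an independent Brownian bridge evaluated at $1-e^{-t}$. By \eqref{eq:lip} this changes $L_t$ by an amount that is bounded in $L^2$. A computation of the covariance shows that $Y$ then becomes the \ROU\ process with $\alpha=\beta$, $\gamma=1$ and $\sigma^2=1+c_a^2$.

\subsection{Auxiliary results}

For an interval $J$, let $A^n(J)$ and $L^n(J)$ count the arrivals and losses in $J$. Put $\hat A(J)=A^n(J)-\lambda|J|$, and let $\omega(J)$ be the supremum of $|\hat A|$ over the subintervals of $J$. Let $\rho_s$ be the time from $s$ until the first arrival strictly after $s$. We use two facts from renewal theory.
\begin{itemize}
\item[(R1)] $\ee A^n(J)\le C(1+\lambda|J|)$, whatever the time of the first arrival. The variables $\lambda\rho_s$ are uniformly integrable over $n$ and $s$.
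\item[(R2)] The variables $\omega(J)^2/(1+\lambda|J|)$ are uniformly integrable over $n$ and $J$.
\end{itemize}
The second part of (R1) follows from $\pp(\lambda\rho_s>y)\le C\sum_{k\ge0}\pp(\xi>y+k)$. For intervals starting at a renewal epoch, (R2) is the uniform integrability in the central limit theorem for stopped random walks \cite{Gut}, combined with Doob's inequality. If $J$ starts at $s$, the initial delay adds at most $1+\lambda\min\{\rho_s,|J|\}$ to $\omega(J)$, and $\min\{\rho_s,|J|\}^2\le\rho_s|J|$, so that (R1) gives the general case.

The {\it profile} $R_s(x)$, $x\ge0$, is the number of customers present at time $s$ who are still present at time $s+x$. Let $\cF_s$ be generated by the arrival and service times of the arrivals in $(0,s]$, together with $\rho_s$. Denote by $V_t(r,\rho)$ the expected number of losses in $[0,t]$ if the initial profile is $r$ and the first arrival comes at time $\rho\ge0$. Thus
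\[
\ee[L^n(s,T]\mid\cF_s]=V_{T-s}(R_s,\rho_s).
\]
The next lemma replaces the explicit formula for $h$. The coupling in its first step is classical, cf.\ \cite{Son}.

\begin{lemma}\label{lem:V}
For all $t,\rho\geq0$ and all profiles $r,r'$,
\[
|V_t(r,\rho)-V_t(r',\rho)|\le C|r-r'|_*,\qquad |V_t(r,\rho)-V_t(r,0)|\le C(1+\lambda\rho).
\]
Moreover, $\Var\ee[L^n_T\mid\cF_s]\le C(1+\lambda s)$ for $s\le T$. The same bounds hold if arrivals are counted instead of losses.
\end{lemma}

\begin{proof}
Let $\kappa$ be an integer-valued function of time; the case of interest is $\kappa=n-r$. A policy may admit customer $i$ only if fewer than $\kappa(t_i)$ of the customers it admitted earlier are present. Its decision may depend on the arrival times and on $S_1,\dots,S_{i-1}$. Let $v_t(\kappa,\rho)$ be the expected number of admissions in $[0,t]$ under the greedy policy, which admits whenever it may, with $v_t=0$ for $t<0$.

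No policy admits more customers in expectation. Indeed, the service times of the customers admitted by a given policy, listed in order of admission and completed by fresh copies of $S$, are i.i.d.\ and independent of the arrival times. Let the greedy policy use this list, also in order of admission. Suppose that each of its first $k-1$ admissions occurs no later than that of the given policy. Then so does each of the corresponding departures. At the $k$th admission of the given policy, the greedy policy has therefore either made its $k$th admission already, or has room to make it. The claim follows by induction.

Next let $\kappa\ge\kappa'-m$ on $[j,j+1)$ and $\kappa\ge\kappa'$ elsewhere. Under $\kappa$, admit a customer if this is allowed and the greedy policy under $\kappa'$ admits him too. Call a customer refused if only the latter policy admits him. A refusal can occur only during $[j,j+1)$, and only when fewer than $m$ refused customers are present under $\kappa'$. So at most $m$ of them are ever present together, and the sum of $\min\{S_i,1\}$ over the refused customers is at most $2m$. As $S_i$ is independent of the refusal of $i$, the expected number of refusals is at most $2m/\ee\min\{S,1\}$. Hence $v_t(\kappa,\rho)\ge v_t(\kappa',\rho)-Cm$. Changing $\kappa$ on one unit interval at a time gives the first inequality, and $m=0$ shows that $v_t$ is nondecreasing in $\kappa$.

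The function $\kappa=n-r$ is nondecreasing. For $\rho\le\rho'$ we thus obtain, using (R1),
\begin{align*}
v_t(\kappa,\rho')=v_{t-\rho'}(\kappa(\rho'+\cdot),0)&\ge v_{t-\rho'}(\kappa(\rho+\cdot),0)\\
&\ge v_t(\kappa,\rho)-C(1+\lambda(\rho'-\rho)).
\end{align*}
In particular, $v_t(\kappa,\rho)\ge v_t(\kappa,0)-C(1+\lambda\rho)$. On the other hand, turning away all arrivals up to time $\rho$ shows that $v_t(\kappa,0)\ge\ee v_t(\kappa,\rho')$, with $\rho'$ the first arrival time after $\rho$. By the display and (R1), this is at least $v_t(\kappa,\rho)-C$. The expected numbers of arrivals for the delays $\rho$ and $0$ differ by at most $C(1+\lambda\rho)$, so the second inequality follows.

Finally, reveal $\xi_1$ and then the pairs $(S_i,\xi_{i+1})$ one by one, for as long as $t_i\le s$. This generates $\cF_s$. By the two inequalities, the conditional expectation of $L^n_T$ after step $i$ is within $C(1+S_i+\xi_{i+1})$ of a quantity known before that step, and similarly for $\xi_1$. The martingale increments thus have conditional variance at most $C$, and their expected number is $1+\ee A^n_s$. The same reasoning applies to $A^n_T$.
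\end{proof}

As in \cite{Reed,WC}, we compare with an infinite-server system. Let $I_J(t)$ be the number of $i$ with $t_i\in J$ and $t_i\le t<t_i+S_i$, and let $O_J(t)$ be the number of lost customers among these. Define $N_J$ and $e_J$ by
\begin{align*}
I_J(t)&=\lambda\int_J\bar G(t-u)\,\dd u+D_J(t)+N_J(t),\qquad D_J(t):=\int\hat A\big(J\cap(t-x,t]\big)\,G(\dd x),\\
O_J(t)&=\int_J\bar G(t-u)\,\dd L^n_u+e_J(t).
\end{align*}
For $J=(s,s+b]$ and $0\le x\le b$, the number of busy servers at time $s+x$ equals $R_s(x)+(I_J-O_J)(s+x)$. It is at most $n$, with equality at loss epochs. Lemma~\ref{lem:dual} yields the identity
\begin{equation}\label{eq:rep}
L^n(J)=\Psi_b\big(R_s+I_J(s+\cdot)-n-e_J(s+\cdot)\big).
\end{equation}

The terms $N_J$ and $e_J$ are controlled by a standard inequality. If $d_1,\dots,d_m$ are independent with values in $[-\infty,\infty)$, and $K$ of them are finite, then
\begin{equation}\label{eq:sym}
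\ee\sup_t\Big|\sum_i\big(\one_{\{d_i>t\}}-\pp(d_i>t)\big)\Big|^k\le C\,\ee K^{k/2},\qquad k=2,4 .
\end{equation}
(Symmetrize, order the $d_i$, and apply Doob's inequality to the resulting simple random walk.) Given the arrival times, $N_J$ is such a sum, with $d_i=t_i+S_i$. The service times of lost customers have no influence on the system, so they are still i.i.d.\ with law $G$ given its entire evolution. Therefore
\begin{equation}\label{eq:noise}
\big\|\sup|N_J|\big\|\le C(\ee A^n(J))^{1/2},\qquad \big\|\sup|e_J|\big\|\le C(\ee L^n(J))^{1/2}.
\end{equation}

The following is a version of the known limit theorem for infinite-server queues \cite{Bor,KP}. Put $Z^{n,s}_t:=\big(I_{(s,\infty)}(s+t)-nG_e(t)\big)/\sqrt n$.

\begin{lemma}\label{lem:inf}
The processes $\hat A(0,\cdot\,]/\sqrt n$ and $Z^{n,s}$, for finitely many $s$, converge jointly in law to $B$ and $Z^s$, for the locally uniform topology. For fixed $b$, the variables $\sup_{t\le b}|Z^{n,s}_t|^2$ are uniformly integrable over $n$ and $s$. The same holds if the first arrival comes at a deterministic time $O(1/n)$.
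\end{lemma}

\begin{proof}
The functional central limit theorem for renewal processes handles $\hat A$, and hence $D_J$, which is a continuous function of it. Now condition on the arrival times. The covariances of the processes $N_J/\sqrt n$ are integrals of functions of bounded variation against $\dd A^n/n$. They converge in probability to those given by the variance term in $\|\cdot\|_\cH$, and Lindeberg's theorem applies. By \eqref{eq:sym}, the oscillation of $N_J$ over an interval of length $\delta$ in $[0,b]$ has conditional fourth moment at most $C(1+\lambda\delta+\omega(0,b])^2$, which gives tightness. The conditional limit law does not depend on the arrivals, so joint convergence follows. Uniform integrability follows from $|D_J|\le\omega(J)$, (R2), and \eqref{eq:sym} with $k=4$.
\end{proof}

From now on we fix initial profiles $r_n$ and horizons $T_n\to\infty$ that satisfy one of the following conditions.
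\begin{itemize}
\item[(A)] $\sup_t|r_n(t)-n\bar G_e(t)|=o(\sqrt n)$.
\item[(B)] $r_n(\varepsilon T_n)+n\bar G_e(\varepsilon T_n)=o(\sqrt n)$ for every $\varepsilon>0$.
\end{itemize}
Condition (A) describes a start in the fluid equilibrium, for instance with residual times at the quantiles of $G_e$, and does not restrict $T_n$. Condition (B) holds for arbitrary profiles if $T_n$ grows fast enough. For an empty start $T_n\ge\sqrt n$ suffices, since $\bar G_e(t)=o(1/t)$.

We define a warm-up time $w_n=o(T_n)$ as follows. Under (A) let $w_n=0$. Under (B) choose $w_n\ge3$ with $r_n(w_n/3)+n\bar G_e(w_n/3)=o(\sqrt n)$. In both cases
\begin{equation}\label{eq:warm}
\sup_{t\ge w_n/3}|r_n(t)-n\bar G_e(t)|=o(\sqrt n).
\end{equation}
In the next three lemmas, the error terms as $n\to\infty$ are for fixed $b$ and $j$. They are uniform in the position of the intervals and in the horizon $T$.

\begin{lemma}\label{lem:basic}
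Let $J\subset(0,s]$ be an interval, and $\Delta_j=[s+j,s+j+1]$ with $j\geq0$. Then
\begin{itemize}
\item[(i)] $\big\|\sup_{\Delta_j}(|D_J|+|N_J|)\big\|\le C\sqrt{ng_j}$, and $\big\|\sup_{\Delta_0}|Z^{n,0}|\big\|\le C$;
\item[(ii)] $\|L^n(s,s+1]\|\le C\sqrt n$ if $s\ge w_n/3$;
\item[(iii)] $\big\|\sup_{\Delta_j}O_J\big\|\le C\sqrt n\,g_j+o(\sqrt n)$ if $s\ge w_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $N_J$ apply \eqref{eq:sym}, replacing $d_i=t_i+S_i$ by $-\infty$ when it is at most $s+j$. Then $K=I_J(s+j)$, whose mean is at most $Cng_j$ by (R1). For $t\in\Delta_j$, the set $J\cap(t-x,t]$ lies in the interval of length $(\lceil x\rceil-j)^+$ that ends at $s$. By (R2) and the inequalities of Minkowski and Jensen,
\[
\big\|\sup\nolimits_{\Delta_j}|D_J|\big\|\le C\,\ee\sqrt{n(\lceil S\rceil-j)^+}\le C\sqrt{ng_j}.
\]
For the second claim, use the first one for the arrivals in $(0,s]$, and (R2) and \eqref{eq:noise} for those in $(s,s+1]$.

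(ii) For $t\in\Delta_0$ we have
\[
R_s(t-s)+I_{(s,s+1]}(t)-n\le r_n(t)-n\bar G_e(t)+\sqrt n\,Z^{n,0}_t .
\]
Insert this in \eqref{eq:rep}, and use the monotonicity of $\Psi_1$ together with \eqref{eq:lip}, \eqref{eq:noise}, \eqref{eq:warm} and (i).

(iii) The supremum equals $O_J(s+j)$. Given the evolution of the system, this is a sum of independent indicators with mean $m=\int_J\bar G(s+j-u)\,\dd L^n_u$, so its norm is at most $\|m\|+\|m\|^{1/2}$. By (ii), the losses after $w_n/3$ contribute at most $C\sqrt n\,g_j$ to $\|m\|$. Earlier losses exist only under (B). Bounding them by the arrivals, we see that they contribute at most $Cn\sum_{k\ge0}\bar G(2w_n/3+k)\le Cn\bar G_e(w_n/3)=o(\sqrt n)$.
\end{proof}

For a block $J=(s,s+b]$ we define
\[
\Lambda_J:=\sqrt n\,\Psi_b(Z^{n,s}),
\]
which depends only on the customers arriving in $J$. We first show that the past has little effect on the losses in a block, and then that a block has little effect on the expected losses after it.

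\begin{lemma}\label{lem:past}
There is a nondecreasing function $\gamma_1$, with $\gamma_1(b)=o(\sqrt b)$ as $b\to\infty$, such that for $J=(s,s+b]$ with $s\ge w_n$,
\[
\|L^n(J)-\Lambda_J\|\le\gamma_1(b)\sqrt n+o(\sqrt n).
\]
Under {\rm(A)} and for $s=0$, the left hand side is $o(\sqrt n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rep} and \eqref{eq:lip}, the difference is at most $C|R_s-n\bar G_e-e_J(s+\cdot)|_*$, the functions being restricted to $[0,b]$. By \eqref{eq:noise} and Lemma~\ref{lem:basic}(ii), the term $e_J$ contributes $O(n^{1/4})$. With $J'=(0,s]$ and $t=s+x$,
\begin{align*}
R_s(x)-n\bar G_e(x)={}&r_n(t)-n\bar G_e(t)+(\lambda-n)\big(\bar G_e(x)-\bar G_e(t)\big)\\
&+(D_{J'}+N_{J'}-O_{J'})(t).
\end{align*}
Since $\bar G_e(j)\le g_j\le\sqrt{2g_j}$, the claim follows from \eqref{eq:warm} and Lemma~\ref{lem:basic}, with $\gamma_1(b)=C\sum_{j\le b}\sqrt{g_j}$. This is $o(\sqrt b)$ because $jg_j\to0$. For $s=0$ only $r_n-n\bar G_e$ remains in the display.
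\end{proof}

\begin{lemma}\label{lem:future}
There is a function $\gamma_2(b)=o(\sqrt b)$ with the following property. If $b\geq1$ is an integer, $s\ge w_n$, $T\ge s+b$ and $V=\ee[L^n(s+b,T]\mid\cF_{s+b}]$, then
\[
\big\|V-\ee[V\mid\cF_s]\big\|\le\gamma_2(b)\sqrt n+o(\sqrt n).
\]
\end{lemma}

\begin{proof}
Write $s'=s+b$, $J=(s,s']$ and $\Pi X=X-\ee[X\mid\cF_s]$, so that $\|\Pi X\|\le\|X\|$. On the event $\{\rho_s>b\}\in\cF_s$ there are no arrivals in $J$, and $\Pi V=0$. On its complement, $\lambda\rho_{s'}\le\max\{\xi_{i+1}:t_i\in J\}$. The second moment of this maximum is at most $y^2+\ee A^n(J)\,\ee[\xi^2;\xi>y]$ for every $y$, and is therefore $o(n)$. By Lemma~\ref{lem:V} it remains to bound $\|\Pi F(R_{s'})\|$, where $F=V_{T-s'}(\cdot,0)$.

Extend $F$ to all $f$ with $|f|_*<\infty$ by $F(f)=\inf_r\{F(r)+C|f-r|_*\}$, which preserves the Lipschitz constant. (The profiles $r$ form a finite-dimensional family, so on a complete probability space the variables below are measurable.) We have
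\[
R_{s'}(x)=f(x)+(D_J+N_J-O_J)(s'+x),
\]
where $f(x)=R_s(b+x)+\lambda\int_J\bar G(s'+x-u)\,\dd u$ is $\cF_s$-measurable. We compare $R_{s'}$ with $f+\eta$, where
\[
\eta=\sum_{t_i\in J}\eta_i,\qquad \eta_i(x)=\big(\one_{\{S_i>x\}}-\bar G(x)\big)\one_{\{x\ge b\}} .
\]
Put $\chi_b=\ee[S^2;S>b]$. As $|\eta_i|_*\le(\lceil S_i\rceil-b)^++g_b$, we have $\ee|\eta_i|_*^2\le4\chi_b$. Given $\cF_s$ and $A^n(J)=a$, the Efron-Stein inequality bounds the variance of $F(f+\eta)$ by $Ca\chi_b$. Its conditional mean is Lipschitz in $a$, with constant $C\sqrt{\chi_b}$. Hence
\[
\|\Pi F(f+\eta)\|^2\le C\chi_b\big(\ee A^n(J)+\Var A^n(J)\big)\le Cnb\chi_b .
\]

It remains to estimate the $L^2$ norm of $|R_{s'}-f-\eta|_*$. By Lemma~\ref{lem:basic}, the unit intervals with $j<b$ contribute at most $C\gamma_1(b)\sqrt n+o(\sqrt n)$. For $j\ge b$ we treat the three terms separately, with $x\in[j,j+1)$.

First, $|D_J(s'+x)|\le\omega(J)\bar G(j)$, which contributes at most $C\sqrt{nb}\,g_b$ in total. Second, $\sum_{j\ge b}O_J(s'+j)$ is at most the sum of $(\lceil S_i\rceil-b)^+$ over the customers lost in $J$. Its norm is at most
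\[
g_b\|L^n(J)\|+C(\ee L^n(J))^{1/2}\le Cbg_b\sqrt n+o(\sqrt n).
\]
Third, the indicators $\one_{\{t_i+S_i>s'+x\}}$ and $\one_{\{S_i>x\}}$ agree unless $j<S_i\le j+b+1$. Let $\pi_j$ be the probability of this event. Two applications of \eqref{eq:sym}, with $d_i=-\infty$ outside the event, bound the norm of $\sup_x|N_J(s'+x)-\eta(x)|$ by $C\sqrt{nb\pi_j}$. Moreover,
\[
\Big(\sum_{j\ge b}\sqrt{\pi_j}\Big)^2\le\sum_{j\ge b}j^{-2}\sum_{j\ge b}j^2\pi_j\le\frac2b\,(b+1)\chi_b\le4\chi_b .
\]
We can thus take $\gamma_2(b)=C\big(\gamma_1(b)+bg_b+\sqrt{b\chi_b}\big)$.
\end{proof}

Note that $\gamma_1$ and $\gamma_2$ depend on $\beta$ only through an upper bound for $|\beta|$. Under (A), Lemmas~\ref{lem:inf} and~\ref{lem:past} show that the finite-dimensional distributions of $L^n/\sqrt n$ converge to those of $L$, together with the means. By Fatou's lemma they also give
\begin{equation}\label{eq:glue}
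\|L_{s+t}-L_s-\Psi_t(Z^s)\|\le\gamma_1(t),\qquad s,t\ge0,
\end{equation}
while Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:unit}
\|L_{s+1}-L_s\|\le C,\qquad\big\|\sup\nolimits_{[s,s+1]}|Z|\big\|\le C .
\end{equation}

\subsection{Main results}

We are now in a position to prove the central limit theorem for the loss system.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. The limits
\[
q(\beta)=\lim_{t\to\infty}\frac{\ee L_t}{t},\qquad \tau^2=\lim_{t\to\infty}\frac{\Var L_t}{t}
\]
exist and are finite. The function $q$ is continuously differentiable, and with $p=-q'(\beta)$ we have $\Cov(B_t,L_t)/t\to c_a^2p$.

If $T_n\to\infty$ and {\rm(A)} or {\rm(B)} holds, then the finite-dimensional distributions of
\[
\frac{1}{\sqrt{nT_n}}\big(A^n_{tT_n}-\ee A^n_{tT_n},\ L^n_{tT_n}-\ee L^n_{tT_n}\big),\qquad t\ge0,
\]
converge, together with their second moments, to those of a Brownian motion with covariance matrix
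\[
\Sigma=\begin{pmatrix}c_a^2&c_a^2p\\ c_a^2p&\tau^2\end{pmatrix}.
\]
For arbitrary deterministic initial profiles, \eqref{eq:var} holds, and so does
\begin{equation}\label{eq:mean}
\lim_{n\to\infty}\limsup_{t\to\infty}\Big|\frac{\ee L^n_t}{t\sqrt n}-q(\beta)\Big|=0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix an integer $b\ge1$. Put $s_k=w_n+kb$, $J_k=(s_{k-1},s_k]$ and $\Pi_kX=X-\ee[X\mid\cF_{s_{k-1}}]$. For $t>0$ let $T=tT_n$, $K=\lfloor(T-w_n)/b\rfloor$ and $V^k=\ee[L^n(s_k,T]\mid\cF_{s_k}]$. Telescoping the martingale $\ee[L^n_T\mid\cF_{s_k}]$ gives
\[
L^n_T-\ee L^n_T=\big(\ee[L^n_T\mid\cF_{w_n}]-\ee L^n_T\big)+\sum_{k=1}^K\Pi_k\big(L^n(J_k)+V^k\big)+\Pi_{K+1}L^n(s_K,T].
\]
The first and last terms are $o(\sqrt{nT_n})$ in $L^2$, by Lemmas~\ref{lem:V} and~\ref{lem:basic}(ii). The variables $\Pi_k(L^n(J_k)+V^k-\Lambda_{J_k})$ are martingale differences, hence orthogonal. With $\varepsilon(b)=(\gamma_1(b)+\gamma_2(b))/\sqrt b$, Lemmas~\ref{lem:past} and~\ref{lem:future} yield
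\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}\frac1{\sqrt{nT_n}}\Big\|L^n_T-\ee L^n_T-\sum_{k=1}^K\Pi_k\Lambda_{J_k}\Big\|\le\varepsilon(b)\sqrt t .
\end{equation}
In the same way, $A^n_T-\ee A^n_T$ differs from $\sum_k\Pi_k\hat A(J_k)$ by $o(\sqrt{nT_n})$ in $L^2$. Here the analogue of $V^k$ depends on $\rho_{s_k}$ alone, so only the first paragraph of the proof of Lemma~\ref{lem:future} is needed, and the last term is handled by (R2).

Consider $X_k=(\hat A(J_k),\Lambda_{J_k})/\sqrt n$, and let $\Sigma_b$ be the covariance matrix of $(B_b,L_b)$. By (R2), \eqref{eq:lip} and Lemma~\ref{lem:inf}, the $|X_k|^2$ are uniformly integrable over $n$ and $k$. The conditional law of $X_k$ given $\cF_{s_{k-1}}$ depends only on $\rho_{s_{k-1}}$. By Lemma~\ref{lem:inf} its covariance matrix tends to $\Sigma_b$, uniformly on $\{\lambda\rho_{s_{k-1}}\le y\}$ for each $y$. In view of (R1), it converges in $L^1$, uniformly in $k$. Uniform integrability also gives the Lindeberg condition. By the martingale central limit theorem \cite[Ch.~3]{HH}, the finite-dimensional distributions of $T_n^{-1/2}\sum_{k\le K}\Pi_kX_k$, as a process in $t$, converge to those of a Brownian motion with covariance matrix $\Sigma_b/b$. The second moments converge as well.

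Let $a\in\rr^2$. By \eqref{eq:approx}, every limit point of the standard deviation of $a\cdot(A^n_{T_n},L^n_{T_n})/\sqrt{nT_n}$ lies within $|a|\varepsilon(b)$ of $(a^\top\Sigma_ba/b)^{1/2}$. These limit points do not depend on $b$, and $\varepsilon(b)\to0$. Consequently $\Sigma_b/b$ converges to some matrix $\Sigma$, locally uniformly in $\beta$. By \eqref{eq:unit} the convergence extends to real $b$. Letting $b\to\infty$ in \eqref{eq:approx} proves the central limit theorem, and the convergence of second moments, with this matrix.

We next identify the off-diagonal entry. From \eqref{eq:glue} we get $|\ee L_{kt}-k\ee L_t|\le k\gamma_1(t)$ for integers $k$. As $L$ is nondecreasing, $q(\beta)$ exists, and
\begin{equation}\label{eq:q}
|\ee L_t-q(\beta)t|\le\gamma_1(t).
\end{equation}
The number $c_a^2G_e(t)$ is the inner product in $\cH$ of $\one_{\{u\le t<u+x\}}$ and $\one_{\{u\le b\}}$, for $t\le b$. By the Cameron-Martin formula, $\ee L_b$ is therefore smooth in $\beta$, with derivative $-\Cov(B_b,L_b)/c_a^2$. After division by $b$, these derivatives converge locally uniformly. So $q$ is continuously differentiable, and the entry equals $-c_a^2q'(\beta)$.

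Finally, given arbitrary profiles, we can choose $w_n$ first. Every sequence $T_n\ge nw_n$ then satisfies (B), which proves \eqref{eq:var}. For fixed $n$ the warm-up period does not contribute to $\ee L^n_t/t$ as $t\to\infty$. Summing the bound of Lemma~\ref{lem:past} over the blocks and using \eqref{eq:q}, we see that the upper limit in \eqref{eq:mean} is at most $2\gamma_1(b)/b$, for every $b$.
\end{proof}

The counterpart of the result in Section~\ref{sec:prev} follows at once.

\begin{theorem}\label{thm:idle}
Assume \eqref{eq:ass}. As $T\to\infty$, the finite-dimensional distributions of $(L_{tT}-q(\beta)tT)/\sqrt T$, $t\geq0$, converge to those of a Brownian motion with variance parameter $\tau^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:q} we may center at the mean. Fix finitely many values of $t$, a sequence $T^{(k)}\to\infty$, and profiles satisfying (A). Choose $n_1<n_2<\cdots$ such that the joint laws of the centered variables $L^{n_k}_{tT^{(k)}}/\sqrt{n_k}$ and $L_{tT^{(k)}}$ are within Prokhorov distance $1/k$. Since (A) puts no restriction on the horizon, Theorem~\ref{thm:main} applies with $T_{n_k}=T^{(k)}$.
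\end{proof}

\section{Bounds on the variance}\label{sec:bounds}

The formula $L_b=\Psi_b(Z)$ exhibits the idle process as a supremum of Gaussian variables. In this section we use this to prove \eqref{eq:bounds}.

\subsection{The general case}

For a finite measure $\nu$ on $[0,b]$ we have $\int(Z-\ee Z)\,\dd\nu=\mathcal W(h_\nu)$, where $h_\nu(u,x)=\nu[u,u+x)$, and
\begin{equation}\label{eq:h}
\|h_\nu\|_\cH^2=\int_0^b\Big(\ee\big(\nu[u,u+S)^2\big)+(c_a^2-1)P_\nu(u)^2\Big)\,\dd u .
\end{equation}
If $\nu\in\cN_b$ has total mass $m$, then $\int\bar G_e\,\dd\nu\le C\sum_jg_j$, and so
\begin{equation}\label{eq:mass}
m-C\le\int_0^bP_\nu(u)\,\dd u=\int G_e\,\dd\nu\le\min\{m,b\}.
\end{equation}
The following inequality is the reason why only two moments of $S$ enter the bounds.

\begin{lemma}\label{lem:quad}
If $\nu\in\cN_b$ has total mass $m$, then $\int_\rr\ee\big(\nu[u,u+S)^2\big)\,\dd u\le m\,\ee S^2$.
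\end{lemma}

\begin{proof}
The left hand side equals $Q:=\iint\ee(S-|t-t'|)^+\,\nu(\dd t)\,\nu(\dd t')$. Using $(x-|d|)^+=\frac12(|d+x|+|d-x|)-|d|$ and the symmetry in $t$ and $t'$, we may replace the integrand by
\[
\ee\big(|t'-S-t|-|t'-t|\big)=\ee\int_{t'-S}^{t'}\sgn(t-u)\,\dd u .
\]
Let $H(t)=\int_{-\infty}^tP_\nu(u)\,\dd u$, so that $H(\infty)=m$. Integration over $t'$ gives
\[
Q=\iint\sgn(t-u)P_\nu(u)\,\dd u\,\nu(\dd t)=2\int H\,\dd\nu-m^2 .
\]
Also $m^2=2\int HP_\nu\,\dd u=2\iint H(t-x)\bar G(x)\,\dd x\,\nu(\dd t)$. Since $\bar G$ has integral one and $P_\nu\le1$,
\[
Q=2\iint\big(H(t)-H(t-x)\big)\bar G(x)\,\dd x\,\nu(\dd t)\le2m\int_0^\infty x\bar G(x)\,\dd x=m\,\ee S^2 .\qedhere
\]
\end{proof}

Let $\mathcal W(f_b)$ be the orthogonal projection of $L_b$ on $\{\mathcal W(f):f\in\cH\}$, the first Wiener chaos.

\begin{lemma}\label{lem:poincare}
We have $0\le p\le1$ and $\|f_b\|_\cH^2\le C(1+b)$. Moreover $f_b=h_{\nu_b}$ for a measure $\nu_b$ on $[0,b]$ that gives mass at most $C$ to unit intervals and has total mass $pb+o(b)$. With $\tilde p=p$ if $c_a\ge1$, and $\tilde p=p^2$ otherwise,
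\[
\|f_b\|^2_\cH\le\Var L_b\le\tfrac12\|f_b\|_\cH^2+\tfrac b2\big((1+c_s^2)p+(c_a^2-1)\tilde p\big)+o(b).
\]
\end{lemma}

\begin{proof}
Let $F$ be a Lipschitz function of finitely many independent standard normal variables, with components $F_k$ of degree $k$ in its Hermite expansion. Then $\Var F=\sum_{k\ge1}\|F_k\|^2$, $\ee|\nabla F|^2=\sum_kk\|F_k\|^2$, and $F_1$ is the linear function with gradient $\ee\nabla F$. This gives the well-known inequality (cf.\ \cite{HK})
\begin{equation}\label{eq:hk}
\Var F\le\tfrac12\|F_1\|^2+\tfrac12\ee|\nabla F|^2 .
\end{equation}
Take a weakly dense sequence in $\cN_b$, and let $F^{(l)}$ be the maximum of $\int Z\,\dd\nu$ over its first $l$ terms. Then $F^{(l)}\to L_b$ in $L^2$. Almost surely, the gradient of $F^{(l)}$ is $h_\nu$ for a maximizing $\nu$. Its linear part is thus $\mathcal W(h_{\bar\nu_l})$, where $\bar\nu_l\in\cN_b$ is the mean of the maximizer. Along a subsequence, $\bar\nu_l$ converges weakly to a measure $\nu_b$, and $f_b=h_{\nu_b}$ because $Z$ is continuous. The bound on unit intervals and \eqref{eq:mass} pass to $\nu_b$. As $\Cov(B_b,L_b)=c_a^2\int G_e\,\dd\nu_b$, Theorem~\ref{thm:main} shows that $p\in[0,1]$ and that $\nu_b$ has mass $pb+o(b)$.

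By \eqref{eq:h} and Lemma~\ref{lem:quad}, every $\nu\in\cN_b$ with mass $m$ satisfies
\[
\|h_\nu\|_\cH^2\le(1+c_s^2)m+(c_a^2-1)\int_0^bP_\nu^2\,\dd u .
\]
Here $2p(m-C)-p^2b\le\int_0^bP_\nu^2\,\dd u\le m$, by \eqref{eq:mass} and $2pP_\nu-p^2\le P_\nu^2\le P_\nu$. In particular $\|h_\nu\|_\cH^2\le C(1+b)$, and the same holds for $f_b$. Using the upper estimate if $c_a\ge1$, and the lower one otherwise, we obtain a bound on $\|h_\nu\|^2_\cH$ that is affine in $m$. Insert it in \eqref{eq:hk} for $F^{(l)}$ and pass to the limit. The lower bound on $\Var L_b$ holds because $\mathcal W(f_b)$ is a projection.
\end{proof}

\begin{lemma}\label{lem:chaos}
As $b\to\infty$, $\|f_b\|_\cH^2/b\to c^2p^2$.
\end{lemma}

\begin{proof}
Let $\theta_sf(u,x)=f(u-s,x)\one_{\{u>s\}}$. Projecting \eqref{eq:glue} on the first chaos gives $\|f_{s+t}-f_s-\theta_sf_t\|_\cH\le\gamma_1(t)$. Fix an integer $k\ge3$, and let $b\ge1$ be real. For $s\in[0,b]$, cut $[0,kb]$ at the points $s,s+b,\dots,s+(k-1)b$ and discard the two outer pieces. This yields
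\[
\Big\|f_{kb}-\sum_{i=0}^{k-2}\theta_{s+ib}f_b\Big\|_\cH\le C\sqrt b+k\gamma_1(b).
\]
By averaging over $s$, the same bound holds for $f_{kb}-\psi$, where $\psi=b^{-1}\int_0^{(k-1)b}\theta_sf_b\,\dd s$. For $b\le u\le(k-1)b$, the value $\psi(u,x)$ equals
\[
\bar f_b(x):=\frac1b\int_0^b\nu_b[u',u'+x)\,\dd u'=\frac1b\int\min\{t,x\}\,\nu_b(\dd t).
\]
For the other $u\le kb$ it lies between $0$ and $\bar f_b(x)$, and for $u>kb$ it vanishes. By Lemma~\ref{lem:poincare}, $\bar f_b(x)\le Cx$ and $\bar f_b(x)\to px$, so $\bar f_b(S)\to pS$ in $L^2$. Since $c_a^2(\ee S)^2+\Var S=c^2$, it follows that $\|\psi\|_\cH^2/b$ is eventually within $C$ of $kc^2p^2$. Hence
\[
\limsup_{b\to\infty}\Big|\frac{\|f_{kb}\|_\cH}{\sqrt{kb}}-cp\Big|\le\frac C{\sqrt k}.
\]
The left hand side does not depend on $k$, and so it is zero.
\end{proof}

\begin{theorem}\label{thm:bounds}
Under \eqref{eq:ass},
\[
c^2p^2\le\tau^2\le c^2p^2+\tfrac12\big(\max\{c_a^2,1\}+c_s^2\big)\,p(1-p).
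\]
As a function of $\beta$, the slope $p$ is continuous, nonincreasing and strictly positive, with limits $1$ at $-\infty$ and $0$ at $+\infty$. In particular $\tau^2>0$, and $\tau^2$ tends to $c^2$ and $0$, respectively.
\end{theorem}

\begin{proof}
The bounds follow by combining Lemmas~\ref{lem:poincare} and~\ref{lem:chaos}. Being a supremum of affine functions, $L_b$ is convex in $\beta$. So $q$ is convex and $p$ is nonincreasing. The zero measure and Lebesgue measure belong to $\cN_b$, whence $q(\beta)\ge\max\{0,-\beta\}$. Together with $0\le p\le1$, this gives the two limits.

The measure $\frac12\sum_{1\le j\le b}\one_{\{Z_j>0\}}\delta_j$ belongs to $\cN_b$, because $g_0\le2$. As $\ee Z_j\ge-|\beta|$ and $\Var Z_j\ge c_a^2\int_0^1\bar G(x)^2\,\dd x$, we get $q(\beta)>0$. On the other hand, $L_b\le C\sum_{j\le b}\sup_{[j,j+1]}Z^+$. For $\beta>0$ and $j\ge1$, each summand has mean at most a constant times $1/\beta$, by \eqref{eq:unit} at $\beta=0$. So $q(\beta)\to0$ as $\beta\to\infty$. A positive convex function that tends to zero has a strictly negative derivative.
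\end{proof}

\subsection{Poisson arrivals, and the departure process}

For Poisson arrivals, the long-run fraction of lost customers is given by Erlang's formula for every service time law \cite{Sev}. Multiplied by $\sqrt n$, it converges to $\phi(\beta)/\Phi(\beta)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function \cite{Jag}. By \eqref{eq:mean} this identifies $q$, and Theorem~\ref{thm:bounds} takes the following form.

\begin{proposition}
Assume \eqref{eq:ass} and let the arrivals be Poisson. Then
\[
p^2\le\frac{\tau^2}{1+c_s^2}\le\frac{p(1+p)}2,\qquad\text{where}\quad
p=\frac{\phi(\beta)}{\Phi(\beta)}\Big(\beta+\frac{\phi(\beta)}{\Phi(\beta)}\Big).
\]
\end{proposition}

At $\beta=0$ we have $p=2/\pi$, and the bounds are $0.4052\ldots$ and $0.5209\ldots$ For exponential service times, numerical evaluation of \eqref{eq:ms} gives the ratio $0.441$. Consider the rule, in the spirit of \cite{SW}, of multiplying the variance for exponential service times by $(1+c_s^2)/2$. At $\beta=0$, the true value of $\tau^2$ always lies between $0.91$ and $1.19$ times the value given by this rule.

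We conclude with the number of departures in $(0,t]$, which differs from $A^n_t-L^n_t$ by at most $n$. By Theorem~\ref{thm:main} its variance, divided by $nt$, converges in the sense of \eqref{eq:var} to
\[
v:=c_a^2(1-2p)+\tau^2 .
\]
This tends to $c_a^2$ in underload ($\beta\to\infty$) and to $c_s^2$ in overload ($\beta\to-\infty$). In between, we compare $v$ with the linear interpolation of these two values. The difference is $c^2p-\tau^2$, so that Theorem~\ref{thm:bounds} gives our last result.

\begin{proposition}
Assume \eqref{eq:ass} and $c_a\ge1$. Then
\[
\tfrac12\,c^2p(1-p)\le(1-p)c_a^2+p\,c_s^2-v\le c^2p(1-p).
\]
\end{proposition}

Recall that $p$ takes all values in $(0,1)$ as $\beta$ varies. If $c_a\ge1$ and $\frac13<c_s^2/c_a^2<3$, then choosing $p$ close to $0$ or to $1$ shows that $v<\min\{c_a^2,c_s^2\}$ for some $\beta$. The {\sc bravo} effect thus occurs whatever the shapes of the two distributions. If $c_a=c_s=1$, the infimum of $v$ over $\beta$ lies between $\frac12$ and $\frac34$. In the Markovian case the lower bound $\frac12$ was obtained in \cite{DLN}.

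{\small
\begin{thebibliography}{99}
\bibitem{AMNW} A.~Al Hanbali, M.~Mandjes, Y.~Nazarathy and W.~Whitt. The asymptotic variance of departures in critically loaded queues. {\it Adv. Appl. Probab.} 43:243--263, 2011.
\bibitem{Bor} A.A.~Borovkov. {\it Asymptotic Methods in Queuing Theory}. Wiley, 1984.
\bibitem{CH} P.~Chakraborty and H.~Honnappa. A many-server functional strong law for a non-stationary loss model. arXiv:1912.13067.
\bibitem{DLN} D.J.~Daley, J.S.H.~van Leeuwaarden and Y.~Nazarathy. BRAVO for many-server QED systems with finite buffers. {\it Adv. Appl. Probab.} 47:231--250, 2015.
\bibitem{Gut} A.~Gut. {\it Stopped Random Walks}, 2nd ed. Springer, 2009.
\bibitem{HH} P.~Hall and C.C.~Heyde. {\it Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HK} C.~Houdr\'e and A.~Kagan. Variance inequalities for functions of Gaussian variables. {\it J. Theoret. Probab.} 8:23--30, 1995.
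\bibitem{HMS} G.~Huang, M.~Mandjes and P.~Spreij. Limit theorems for reflected Ornstein-Uhlenbeck processes. {\it Stat. Neerl.} 68:25--42, 2014.
\bibitem{Jag} D.L.~Jagerman. Some properties of the Erlang loss function. {\it Bell System Tech. J.} 53:525--551, 1974.
\bibitem{KP} E.V.~Krichagina and A.A.~Puhalskii. A heavy-traffic analysis of a closed queueing system with a GI/$\infty$ service center. {\it Queueing Syst.} 25:235--280, 1997.
\bibitem{MS} M.~Mandjes and P.~Spreij. A note on the central limit theorem for a one-sided reflected Ornstein-Uhlenbeck process. arXiv preprint, 2016.
\bibitem{NW} Y.~Nazarathy and G.~Weiss. The asymptotic variance rate of the output process of finite capacity birth-death queues. {\it Queueing Syst.} 59:135--156, 2008.
\bibitem{Reed} J.~Reed. The G/GI/$N$ queue in the Halfin-Whitt regime. {\it Ann. Appl. Probab.} 19:2211--2269, 2009.
\bibitem{Sev} B.A.~Sevast'yanov. An ergodic theorem for Markov processes and its application to telephone systems with refusals. {\it Theory Probab. Appl.} 2:104--112, 1957.
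\bibitem{Son} D.~Sonderman. Comparing multi-server queues with finite waiting rooms, I and II. {\it Adv. Appl. Probab.} 11:439--455, 1979.
\bibitem{SW} R.~Srikant and W.~Whitt. Simulation run lengths to estimate blocking probabilities. {\it ACM Trans. Model. Comput. Simul.} 6:7--52, 1996.
\bibitem{WC} M.~Wang and P.~Chakraborty. Volterra-Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607, 2026.
\bibitem{W05} W.~Whitt. Heavy-traffic limits for the G/H$_2^*$/$n$/$m$ queue. {\it Math. Oper. Res.} 30:1--27, 2005.
\bibitem{ZG} X.~Zhang and P.W.~Glynn. On the dynamics of a finite buffer queue conditioned on the amount of loss. {\it Queueing Syst.} 67:91--110, 2011.
\end{thebibliography}
}

\end{document}
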